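# Exponential Lower Bounds For All Certificates Of Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we bound from below the cost of certifying copositivity, whatever the form of the certificate. Assuming the nondeterministic strong exponential time hypothesis, no deterministically checked certificate for the copositive integer matrices of order $n$ can always be checked in time $1.493^n$ times a polynomial. Assuming the strong exponential time hypothesis, no algorithm decides copositivity in this time. These bounds come from a general theorem which turns any integer copositive matrix of order $p$ with a finite number $V\ge2$ of normalised zeros into a lower bound with base $V^{1/p}$. Under the same hypotheses we determine the optimal base exactly for three related problems. It is $3^{1/3}$ for strict copositivity of a given sum of a positive semidefinite and a nonnegative matrix. It is the golden ratio for detecting a degenerate zero of a positive semidefinite matrix. It is $2$ for detecting a Karush–Kuhn–Tucker point of a quadratic function on the nonnegative orthant.

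**Keywords:** Copositive matrix; Certificate; Minimal zeros; Strong exponential time hypothesis; Degeneracy

**Mathematics Subject Classification (2020):** 15B48; 68Q17; 90C20; 90C33

## 1 Introduction

A symmetric matrix $\mathsf X$ is copositive if its quadratic form is nonnegative on the nonnegative orthant. Deciding this is co-NP-complete [21], so certificates of copositivity are not expected to be short. Certificates have been built from sums of squares [22], from simplicial partitions [6], and from combinations of the two [1]. Using a theorem of Hadeler [12], Dickinson [11] gave a certificate which exists for every copositive matrix of order $n$ and contains at most $2^n-1$ vectors.

He also showed that some matrices need all $2^n-1$ vectors, that the certificate must list every minimal zero, and that a refined version can still need $3^{n/3}$ vectors [11, Corollary 6.4, Lemma 5.2 and Example 6.7]. These bounds depend on the format. The matrices attaining $2^n-1$ and $3^{n/3}$ there are positive semidefinite, and so have short certificates of another kind. This leaves the question of how much of the exponential cost belongs to copositivity itself. Could some other certificate always be checked in time $1.01^n$?

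The standard tools for such questions are the strong exponential time hypothesis, SETH [14], and its nondeterministic version, NSETH [7]. Under SETH the optimal base is known for problems such as hitting set [10]. As far as we are aware, no explicit base greater than one was known for copositivity under either hypothesis.

The usual route to hardness, through the stable set problem [20], meets two obstacles. Firstly, that problem can be solved in time $1.1996^n n^{O(1)}$ [25]. Secondly, a deterministic reduction establishing any explicit base for it under SETH would imply new circuit lower bounds [3].

Our main result is that finitely many zeros of one fixed copositive matrix force a lower bound on every algorithm and every certificate. We use the $V$ zeros of a matrix of order $p$ as an alphabet, and compute with the scalar multiples in which they occur. Apart from one homogenising coordinate, the computation needs no coordinates of its own. The resulting base is therefore exactly $V^{1/p}$.

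Table 1 summarises the consequences. All the lower bounds hold even if the running time may depend polynomially on the magnitude of the entries.

| Property | Lower bound | Upper bound | Section |
|---|---|---|---|
| $\mathsf X$ is copositive | $15120^{1/24}\approx1.4933$ | $2$ | 4, 5 |
| $\mathsf P+\mathsf N$ is strictly copositive, given $\mathsf P$ positive semidefinite and $\mathsf N$ nonnegative | $3^{1/3}$ | $3^{1/3}$ | 6.1 |
| A positive semidefinite matrix has no degenerate zero | $(1+\sqrt5)/2$ | $(1+\sqrt5)/2$ | 6.2 |
| A quadratic function has no KKT point on $\mathbb R^n_+$ | $2$ | $2$ | 6.3 |

*Table 1: Bounds on the base of the exponential cost. The lower bounds assume SETH for algorithms and NSETH for certificates. The upper bounds are unconditional and come from known enumeration methods.*

The third problem is the degeneracy problem of linear programming, and the fourth is the symmetric linear complementarity problem. Degeneracy and linear complementarity were shown to be NP-complete in [8] and [9] respectively. Our bounds say that, under SETH, enumerating vertices and enumerating supports are optimal up to subexponential factors.

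The number of strict local solutions of a standard quadratic program was studied as an indicator of difficulty by Bomze, Schachinger and Ullrich [5]. Our main theorem makes this connection rigorous for the case of finitely many global solutions.

## 2 Notation

We write $[1{:}n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the all ones vector and $\Delta_n=\{\mathbf x\in\mathbb R^n_+:\mathbf 1^\mathsf T\mathbf x=1\}$. The cones of copositive, positive semidefinite and nonnegative symmetric matrices are denoted by $\mathcal{COP}^n$, $\mathcal{PSD}^n$ and $\mathcal N^n$.

A *zero* of $\mathsf X\in\mathcal{COP}^n$ is a vector $\mathbf u\in\mathbb R^n_+\setminus\{\mathbf 0\}$ with $\mathbf u^\mathsf T\mathsf X\mathbf u=0$. It is *normalised* if it lies in $\Delta_n$, and *minimal* if no zero has support strictly contained in $\operatorname{supp}(\mathbf u)$. A copositive matrix without zeros is *strictly copositive*.

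An *input* of order $n$ consists of a fixed number of integer matrices and vectors of order $n$. Its *height* $H$ is one plus the largest absolute value of an entry. Let $\beta\ge1$.

- A *$\beta$-algorithm* for a property decides it deterministically in time $\beta^n(nH)^{O(1)}$.
- A *$\beta$-certificate* for a property is given by a deterministic verifier which reads an input and an auxiliary string in time $\beta^n(nH)^{O(1)}$. It must accept for some string if and only if the input has the property.

SETH states that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $N$ variables can be decided in time $O(2^{(1-\delta)N})$. NSETH states the same for nondeterministic algorithms recognising the unsatisfiable formulas. The requirement that verifiers be deterministic matters, since the analogue of NSETH with a randomised verifier is false [24].

Our reductions are unconditional, and we express them using the following definition.

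**Definition 2.1.** For $\alpha>1$, a property is *$\alpha$-hard* if for every $k\in\mathbb N$ and $\varepsilon>0$ there are a constant $C$ and a deterministic algorithm as follows. Given a $k$-CNF formula $F$ in $N\ge2$ variables, it produces in time $2^{\varepsilon N}N^C$ a list of inputs such that

1. each input has order at most $(1+\varepsilon)N/\log_2\alpha+C$ and height at most $N^C$;
2. $F$ is unsatisfiable if and only if every input in the list has the property.

**Lemma 2.2.** *Consider an $\alpha$-hard property and $1\le\beta<\alpha$. Under SETH it has no $\beta$-algorithm, and under NSETH it has no $\beta$-certificate.*

*Proof.* Let $\theta=\log\beta/\log\alpha<1$, and choose $\varepsilon,\delta>0$ with $\varepsilon+(1+\varepsilon)\theta<1-\delta$. These do not depend on $k$. Given $F$, produce the list and run the algorithm on each of its members, or guess and verify a string for each member. This takes time
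$$2^{\varepsilon N}\,2^{(1+\varepsilon)\theta N}N^{O(1)}=O(2^{(1-\delta)N}).\qquad\square$$

## 3 Encoding Formulas

In this section we reduce satisfiability to asking whether a simple recurrence can produce a prescribed integer.

Let $\mathcal D$ be a set of $V\ge2$ nonnegative integers. A *constraint system* over $\mathcal D$ in $r$ variables is a collection of *conflicts*. A conflict is a nonempty set $\{(j_1,d_1),\dots,(j_l,d_l)\}\subseteq[1{:}r]\times\mathcal D$ with $j_1,\dots,j_l$ distinct. A vector $\mathbf z\in\mathcal D^r$ *contains* this conflict if $z_{j_s}=d_s$ for all $s$, and it is a *solution* if it contains no conflict.

Two distinct variables are *neighbours* if they occur in a common conflict. The system has *degree at most $K$* if each variable has at most $K$ neighbours.

The following lemma combines the sparsification lemma [15] with a standard grouping of variables, as used for example in [17]. Its proof is in Appendix A.

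**Lemma 3.1.** *For all $\mathcal D$, $k$ and $\varepsilon>0$ there is a constant $K$ with the following property. From a $k$-CNF formula $F$ in $N$ variables we can compute, in time $2^{\varepsilon N}N^{O(1)}$, a list of constraint systems over $\mathcal D$ such that $F$ is satisfiable if and only if one of them has a solution. Each system has degree at most $K$, and its number of variables satisfies*
$$2\le r\le(1+\varepsilon)N/\log_2V+K.$$

The next theorem is the key step. It checks all the conflicts at once without introducing new variables. By a *path* we mean a sequence $j_1\to\dots\to j_l$ with $l\ge1$.

**Theorem 3.2.** *For all $\mathcal D$ and $K$ there are constants $c,C$ such that, from a constraint system over $\mathcal D$ of degree at most $K$ in $r\ge2$ variables, we can compute in polynomial time*

- *a colouring $\chi:[1{:}r]\to[1{:}c]$ and a set of arcs $i\to j$, each with $\chi(i)<\chi(j)$;*
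- *integers $\lambda_1,\dots,\lambda_r,Q\in[1{:}r^C]$ and a set $\mathcal T\subseteq\{0,\dots,r^C\}$,*

*with the following properties. For $\mathbf z\in\mathbb R^r_+$ define, by induction on the colour,*
$$t_j(\mathbf z)=\frac{1+\sum_{i\to j}t_i(\mathbf z)}{\lambda_j+z_j},\qquad R(\mathbf z)=Q\sum_{j=1}^rt_j(\mathbf z).\tag{1}$$
*Then for all $\mathbf z\in\mathcal D^r$:*

1. *the product of the numbers $\lambda_j+z_j$ along any path divides $Q$, and $R(\mathbf z)\in[1{:}r^C]$;*
2. *$\mathbf z$ is a solution if and only if $R(\mathbf z)\in\mathcal T$.*

*Proof.* We first show that being a solution depends only on a bounded number of path counts. We then show that $R(\mathbf z)$ determines these counts.

*Colours and types.* Each variable has at most $K^2$ others within distance two in the neighbour graph. With $c=K^2+1$ we can therefore colour greedily so that distinct variables within distance two have different colours. Put an arc $i\to j$ whenever $i,j$ are neighbours and $\chi(i)<\chi(j)$.

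The *shadow* of a conflict is the subset of $[1{:}c]\times\mathcal D$ obtained by replacing each variable by its colour. The *type* $\kappa(j)$ of a variable consists of its colour together with the set of shadows of the conflicts in which it occurs. The number $m$ of possible types depends only on $c$ and $V$, and we identify the types with $[1{:}m]$.

A *pattern* is a nonempty subset of $[1{:}m]\times\mathcal D$ whose elements have types of pairwise different colours. Its shadow is obtained by replacing each type by its colour. A pattern is *forbidden* if its shadow is among those recorded in its type of smallest colour.

Given $\mathbf z\in\mathcal D^r$, a path $j_1\to\dots\to j_l$ has the pattern $\{(\kappa(j_s),z_{j_s}):s\in[1{:}l]\}$. Let $h_{\mathbf z}(\mathcal P)$ be the number of paths with pattern $\mathcal P$. The neighbours of a variable have different colours, so a path is determined by its first vertex and its set of colours. Hence $0\le h_{\mathbf z}(\mathcal P)\le r$.

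*The counts detect solutions.* We claim that $\mathbf z$ is a solution if and only if $h_{\mathbf z}$ vanishes on all forbidden patterns.

Suppose that $\mathbf z$ contains a conflict. Its variables are pairwise neighbours, so in order of increasing colour they form a path. The pattern of this path has the same shadow as the conflict, and is thus forbidden.

Conversely, suppose that a path $j_1\to\dots\to j_l$ has a forbidden pattern. Then $j_1$ occurs in a conflict $\{(i_s,z_{j_s}):s\in[1{:}l]\}$ with $\chi(i_s)=\chi(j_s)$ for all $s$. The variables of a conflict have different colours, so $i_1=j_1$. If $i_s=j_s$ and $s<l$, then $i_{s+1}$ and $j_{s+1}$ are neighbours of $j_s$ of the same colour, and so are equal. Therefore $\mathbf z$ contains this conflict, which proves the claim.

*One integer determines the counts.* For a function $h$ from the patterns to $\{0,\dots,r\}$, define
$$q(\mathbf y)=\prod_{(\kappa,d)\in[1:m]\times\mathcal D}(y_\kappa+d),\qquad G_h(\mathbf y)=q(\mathbf y)\sum_{\mathcal P}h(\mathcal P)\prod_{(\kappa,d)\in\mathcal P}\frac1{y_\kappa+d}.$$
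Then $G_h$ is a polynomial of degree at most $V$ in each variable. Its coefficients are integers between $0$ and $C_1r$, for a constant $C_1\in\mathbb N$.

For each $\kappa$, the functions $1$ and $1/(y_\kappa+d)$, $d\in\mathcal D$, are linearly independent. Hence so are the products formed by choosing one of them for each $\kappa$. It follows that $G_h\ne G_{h'}$ as polynomials whenever $h\ne h'$.

Now let $B=C_1r+1$, and fix $y_\kappa=B^{(V+1)^{\kappa-1}}$ for $\kappa\in[1{:}m]$. Different monomials of degree at most $V$ in each variable become different powers of $B$. The coefficients of $G_h$ are thus the digits of the integer $G_h(\mathbf y)$ in base $B$. Therefore the map $h\mapsto G_h(\mathbf y)$ is injective. We set
$$\lambda_j=y_{\kappa(j)},\qquad Q=q(\mathbf y),\qquad \mathcal T=\{G_h(\mathbf y):h\text{ vanishes on all forbidden patterns}\}.$$
The number of patterns is constant. There are therefore only $r^{O(1)}$ functions $h$, and all the numbers $\lambda_j$, $Q$ and $G_h(\mathbf y)$ are at most $r^{O(1)}$.

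Finally, by induction on the colour, $t_j(\mathbf z)$ is the sum of $\prod_s(\lambda_{j_s}+z_{j_s})^{-1}$ over all paths ending at $j$. Hence
$$R(\mathbf z)=G_{h_{\mathbf z}}(\mathbf y).$$
Statement 1 follows, since the types along a path are distinct. Statement 2 follows from the claim and injectivity. $\square$

## 4 Lower Bounds from Zeros

We now realise the recurrence (1) in the zeros of a copositive matrix.

Consider an integer matrix $\mathsf Z\in\mathcal{COP}^p$ with at least one zero, a nonnegative integer vector $\mathbf g\in\mathbb R^p$, the data of Theorem 3.2, and $\tau\in\mathcal T$. Let $n=pr+1$, and write $\mathbf x=(x_0,\mathbf x^1,\dots,\mathbf x^r)\in\mathbb R^n$ with $\mathbf x^j\in\mathbb R^p$. Define the linear forms
$$\ell_0(\mathbf x)=Q\sum_{j=1}^r\mathbf 1^\mathsf T\mathbf x^j-\tau x_0,\qquad \ell_j(\mathbf x)=(\lambda_j\mathbf 1+\mathbf g)^\mathsf T\mathbf x^j-x_0-\sum_{i\to j}\mathbf 1^\mathsf T\mathbf x^i\quad(j\in[1{:}r]),$$
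and let $\mathsf Y_\tau$ be the symmetric matrix with
$$\mathbf x^\mathsf T\mathsf Y_\tau\mathbf x=\sum_{j=1}^r(\mathbf x^j)^\mathsf T\mathsf Z\mathbf x^j+\sum_{j=0}^r\ell_j(\mathbf x)^2.\tag{2}$$
This is a copositive integer matrix of height $r^{O(1)}$. Here and below, constants may depend on $\mathsf Z$, $\mathbf g$, $\mathcal D$ and $K$.

**Lemma 4.1.** *The zeros of $\mathsf Y_\tau$ are exactly the positive multiples of the vectors*
$$\big(1,\ t_1(\mathbf z)\mathbf u^1,\ \dots,\ t_r(\mathbf z)\mathbf u^r\big),\tag{3}$$
*where $\mathbf u^1,\dots,\mathbf u^r$ are normalised zeros of $\mathsf Z$, $z_j=\mathbf g^\mathsf T\mathbf u^j$ for all $j$, and $R(\mathbf z)=\tau$.*

*Proof.* A nonzero $\mathbf x\in\mathbb R^n_+$ is a zero if and only if every term in (2) vanishes. The first $r$ terms vanish if and only if $\mathbf x^j=s_j\mathbf u^j$ for all $j$, with $s_j\ge0$ and $\mathbf u^j$ a normalised zero of $\mathsf Z$.

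The equations $\ell_j(\mathbf x)=0$ for $j\in[1{:}r]$ then read
$$(\lambda_j+z_j)s_j=x_0+\sum_{i\to j}s_i.$$
Their unique solution is $s_j=x_0t_j(\mathbf z)$. As $\mathbf x\ne\mathbf 0$ we get $x_0>0$, and finally $\ell_0(\mathbf x)=x_0(R(\mathbf z)-\tau)$. $\square$

For the rest of this section suppose that $\mathsf Z$ has exactly $V$ normalised zeros, where $2\le V<\infty$.

These zeros are rational. Indeed, if $\mathbf u$ is one of them and $\mathcal I$ is its support, then $\mathsf Z_{\mathcal I}\mathbf u_{\mathcal I}=\mathbf 0$ by first order optimality. The kernel of the principal submatrix $\mathsf Z_{\mathcal I}$ is one dimensional, since otherwise we could perturb $\mathbf u$ within it and obtain infinitely many normalised zeros.

We can thus choose $\mathbf g$ so that the values $\mathbf g^\mathsf T\mathbf u$ at the normalised zeros are distinct integers. We let $\mathcal D$ be the set of these values.

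**Lemma 4.2.** *There is a constant $C_2\in\mathbb N$ such that, if $\mathsf Y_\tau$ has no zero, then $\mathbf x^\mathsf T\mathsf Y_\tau\mathbf x\ge r^{-C_2}$ for all $\mathbf x\in\Delta_n$.*

*Proof.* We use the Łojasiewicz inequality [4, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\theta\le a|f_1|$ for some $\theta\in\mathbb N$ and $a>0$. It gives constants $a>0$ and $\theta\ge2$ such that
$$\min_{\mathbf u}\|\mathbf v-\mathbf u\|^\theta\le a\,\mathbf v^\mathsf T\mathsf Z\mathbf v\qquad\text{for all }\mathbf v\in\Delta_p,$$
where the minimum is over the normalised zeros of $\mathsf Z$.

Consider $\mathbf x\in\Delta_n$ and let $\mu=\mathbf x^\mathsf T\mathsf Y_\tau\mathbf x$. We may assume that $\mu\le1$. Put $s_j=\mathbf 1^\mathsf T\mathbf x^j\le1$. If $s_j>0$, we apply the inequality to $\mathbf x^j/s_j$ and obtain a normalised zero $\mathbf u^j$ with
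$$\|\mathbf x^j-s_j\mathbf u^j\|^\theta\le a\,s_j^{\theta-2}(\mathbf x^j)^\mathsf T\mathsf Z\mathbf x^j\le a\mu .$$
If $s_j=0$, then any normalised zero $\mathbf u^j$ satisfies the same bound.

Let $z_j=\mathbf g^\mathsf T\mathbf u^j$ and $\rho=(1+a^{1/\theta}\|\mathbf g\|)\mu^{1/\theta}$. Since $|\ell_j(\mathbf x)|\le\mu^{1/2}\le\mu^{1/\theta}$, we have $|\ell_0(\mathbf x)|\le\rho$ and
$$\Big|(\lambda_j+z_j)s_j-x_0-\sum_{i\to j}s_i\Big|=\big|\ell_j(\mathbf x)-\mathbf g^\mathsf T(\mathbf x^j-s_j\mathbf u^j)\big|\le\rho\qquad(j\in[1{:}r]).$$
Comparing this with (1), induction on the colour gives
$$|s_j-x_0t_j(\mathbf z)|\le\rho\,t_j(\mathbf z).$$

Write $R=R(\mathbf z)$. By Lemma 4.1, the integers $R$ and $\tau$ are different. Therefore
$$x_0\le x_0|R-\tau|\le|\ell_0(\mathbf x)|+Q\sum_j|s_j-x_0t_j(\mathbf z)|\le\rho(1+R),$$
and so
$$1=x_0+\sum_js_j\le x_0+(x_0+\rho)R\le\rho(R+2)^2 .$$
As $R\le r^C$, this gives the required lower bound on $\mu$. $\square$

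We can now prove our main result.

**Theorem 4.3.** *Suppose that some integer matrix in $\mathcal{COP}^p$ has exactly $V$ normalised zeros, where $2\le V<\infty$. Then copositivity and strict copositivity are both $V^{1/p}$-hard. This remains true for matrices $\mathsf X$ promised to satisfy*
$$\min_{\mathbf x\in\Delta_n}\mathbf x^\mathsf T\mathsf X\mathbf x=-1\qquad\text{or}\qquad\min_{\mathbf x\in\Delta_n}\mathbf x^\mathsf T\mathsf X\mathbf x\ge1.\tag{4}$$

*Proof.* Let $\mathsf Z$ be this matrix, and choose $\mathbf g$ and $\mathcal D$ as above. Given $k$, $\varepsilon$ and a formula $F$, apply Lemma 3.1, and then apply Theorem 3.2 to each resulting system. For each system and each of its values $\tau\in\mathcal T$, form
$$\mathsf X_\tau=2r^{C_2}\mathsf Y_\tau-\mathbf 1\mathbf 1^\mathsf T .$$
This takes time $2^{\varepsilon N}N^{O(1)}$. The matrices have height $N^{O(1)}$ and order
$$pr+1\le\frac{(1+\varepsilon)N}{\log_2V^{1/p}}+pK+1 .$$

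By Theorem 3.2 and Lemma 4.1, a system has a solution if and only if one of its matrices $\mathsf Y_\tau$ has a zero. If $\mathsf Y_\tau$ has a zero, then the minimum of the form of $\mathsf X_\tau$ over $\Delta_n$ is $-1$. Otherwise, by Lemma 4.2, it is at least $1$. Hence $F$ is unsatisfiable if and only if all the $\mathsf X_\tau$ are copositive, and in that case they are all strictly copositive. $\square$

**Remark 4.4.** The proof also shows that strict copositivity is $V^{1/p}$-hard for the matrices $\mathsf Y_\tau$ themselves. These have the form $(0)\oplus\mathsf Z\oplus\dots\oplus\mathsf Z+\mathsf P$ with $\mathsf P\in\mathcal{PSD}^n$. On this class the base $V^{1/p}$ is attained. We can try all $V^r$ choices of a normalised zero in each block, and for each choice solve a linear program to look for a corresponding vector in $\Delta_n\cap\ker\mathsf P$.

## 5 A Copositive Matrix of Order 24

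To apply Theorem 4.3 we need a matrix with many zeros, but only finitely many. An instance of order 24 with 15120 strict local solutions appears in [5]. We need this many global solutions, so we give a self-contained construction. It uses a central transportation polytope, a class whose vertices were studied by Klee and Witzgall [16].

Identify $\mathbb R^{24}$ with the $8\times3$ arrays $\mathbf x=(x_{ia})$. Let $\mathcal Q$ be the polytope of nonnegative arrays whose rows sum to $3$ and whose columns sum to $8$. We regard the support of an array as a bipartite graph on the rows and columns.

**Lemma 5.1.** *The polytope $\mathcal Q$ has $15120$ vertices. They are the arrays obtained by permuting the rows and the columns of*
$$\mathbf v=\begin{pmatrix}3&3&0&0&0&0&2&0\\0&0&3&3&0&0&1&1\\0&0&0&0&3&3&0&2\end{pmatrix}^{\mathsf T}.$$
*Each has squared norm $64$, and its support is a spanning tree.*

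*Proof.* A point of a transportation polytope is a vertex if and only if its support is a forest. For integer margins, such a point is integral. A component of the support with $k$ rows and $l$ columns satisfies $3k=8l$, so the forest is a spanning tree and has 10 edges.

Either one row has three nonzero entries, or two rows have two each. Every other row has the single nonzero entry $3$. In the first case the exceptional row is $(1,1,1)$, so the column sums are $1$ modulo $3$, a contradiction.

In the second case the two exceptional rows share exactly one column. Reducing the column sums modulo $3$ shows that their entries in the other two columns equal $2$. Their entries in the shared column then equal $1$, and each column contains two entries $3$. The number of such arrays is $3\cdot8\cdot7\cdot6!/2^3=15120$. $\square$

**Theorem 5.2.** *There is an integer matrix in $\mathcal{COP}^{24}$ with exactly $15120$ normalised zeros.*

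*Proof.* Let $\sigma(\mathbf x)$ be the sum of all entries of $\mathbf x$. For $\Lambda\in\mathbb N$ define the quadratic forms
$$e(\mathbf x)=\sum_{i=1}^8\Big(8\sum_ax_{ia}-\sigma(\mathbf x)\Big)^2+\sum_{a=1}^3\Big(3\sum_ix_{ia}-\sigma(\mathbf x)\Big)^2,\qquad f_\Lambda(\mathbf x)=\Lambda e(\mathbf x)-\|\mathbf x\|^2 .$$
We minimise $f_\Lambda$ over the simplex $24\Delta_{24}$, on which $e$ vanishes exactly at the points of $\mathcal Q$.

A minimiser $\mathbf x$ satisfies $f_\Lambda(\mathbf x)\le-64$, and thus $\|\mathbf x\|^2\ge64$ and $e(\mathbf x)\le24^2/\Lambda$. By Lemma 5.1 and strict convexity, the only points of $\mathcal Q$ with squared norm at least $64$ are its vertices. By compactness, for any $\eta>0$ and all large $\Lambda$, every minimiser is within distance $\eta$ of a vertex.

We next show that, for small $\eta$ and large $\Lambda$, at most one minimiser $\mathbf x$ is within distance $\eta$ of $\mathbf v$. Each partial derivative of $e$ is a sum of a term depending on the row and a term depending on the column. The optimality conditions therefore give numbers $\alpha_i,\beta_a$ with
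$$\alpha_i+\beta_a=x_{ia}\qquad\text{whenever }x_{ia}>0 .$$
For small $\eta$, these equations hold on the spanning tree $\operatorname{supp}(\mathbf v)$. They thus express every sum $\alpha_i+\beta_a$ as a linear function of $\mathbf x$ which does not depend on $\Lambda$.

At $\mathbf x=\mathbf v$ the equations on the tree are solved by
$$\boldsymbol\alpha=(2,2,3,3,2,2,1,1),\qquad\boldsymbol\beta=(1,0,1),$$
for which $\alpha_i+\beta_a\ge2$ off the tree. Hence for small $\eta$ we have $\alpha_i+\beta_a>1>x_{ia}$ off the tree, and this forces $\operatorname{supp}(\mathbf x)=\operatorname{supp}(\mathbf v)$.

If an array $\mathbf w$ is supported on the tree and $\sigma(\mathbf w)=e(\mathbf w)=0$, then all its row and column sums vanish. Removing leaves one at a time gives $\mathbf w=\mathbf 0$. For large $\Lambda$, the function $f_\Lambda$ is therefore strictly convex on the affine hull of this face of the simplex. So $\mathbf x$ is its unique stationary point there, and in particular $\mathbf x$ is rational.

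The function $f_\Lambda$ is invariant under row and column permutations, and these act transitively on the vertices. Hence for large $\Lambda$ there is exactly one minimiser near each vertex, and the minimum value $\nu$ is rational. A suitable positive multiple of the form $f_\Lambda(\mathbf x)-\nu\,\sigma(\mathbf x)^2/24^2$ gives the required matrix. $\square$

Combining Lemma 2.2 with Theorems 4.3 and 5.2, we get the following.

**Corollary 5.3.** *Let $1\le\beta<15120^{1/24}\approx1.4933$. Under NSETH there is no $\beta$-certificate for copositivity, and under SETH there is no $\beta$-algorithm for it. Both statements hold even under the promise (4).*

By (4), the same lower bound applies to approximating the minimum of an integer quadratic form over $\Delta_n$ with additive error less than one.

## 6 Three Optimal Bases

In this section we give three problems for which our lower bounds match the cost of enumeration. By Lemma 2.2, the base in each of the following theorems is optimal for algorithms under SETH, and for certificates under NSETH.

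### 6.1 Positive semidefinite plus nonnegative

**Theorem 6.1.** *Given integer matrices $\mathsf P\in\mathcal{PSD}^n$ and $\mathsf N\in\mathcal N^n$, strict copositivity of $\mathsf P+\mathsf N$ can be decided in time $3^{n/3}(n+\log H)^{O(1)}$. This property is $3^{1/3}$-hard.*

*Proof.* Consider the graph on $\{i:n_{ii}=0\}$ with an edge $ij$ whenever $n_{ij}>0$. A vector $\mathbf x\in\Delta_n$ is a zero if and only if $\mathsf P\mathbf x=\mathbf 0$ and its support is a stable set of this graph. There are at most $3^{n/3}$ maximal stable sets [19], and they can be listed in polynomial time per set [23]. One linear program for each of them decides the question.

For hardness, take $\mathsf Z=\mathbf 1\mathbf 1^\mathsf T-\mathsf I\in\mathcal N^3$, whose normalised zeros are the three unit vectors. Then (2) expresses $\mathsf Y_\tau$ as a nonnegative plus a positive semidefinite matrix, and Remark 4.4 applies. $\square$

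### 6.2 Minimal zeros

For $\mathsf X\in\mathcal{PSD}^n$, the normalised minimal zeros are the vertices of the polytope $\Delta_n\cap\ker\mathsf X$; see [13, Lemma 3.2]. Each has at most $\operatorname{rank}\mathsf X+1$ nonzero entries. We call a zero *degenerate* if it has at most $\operatorname{rank}\mathsf X$ nonzero entries. Such a zero exists if and only if the system $\mathsf X\mathbf x=\mathbf 0$, $\mathbf 1^\mathsf T\mathbf x=1$, $\mathbf x\ge\mathbf 0$ has a degenerate basic feasible solution.

Let $\varphi=(1+\sqrt5)/2$. We will use the Fibonacci estimate
$$\varphi^{p-1}\le\sum_{j=0}^{\lfloor p/2\rfloor}\binom{p-j}{j}\le\varphi^p.\tag{5}$$
We also use the upper bound theorem [18]. It states that a polytope of dimension $d\ge2$ with $p$ facets has at most
$$\binom{p-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{p-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\tag{6}$$
vertices. Equality holds for the duals of cyclic polytopes, which are simple and can be realised with rational coordinates.

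**Theorem 6.2.** *Whether an integer matrix $\mathsf X\in\mathcal{PSD}^n$ has a degenerate zero can be decided in time $\varphi^n(n+\log H)^{O(1)}$. The property of having no degenerate zero is $\alpha$-hard for every $1<\alpha<\varphi$.*

*Proof.* For the upper bound it suffices to list the vertices of $\Delta_n\cap\ker\mathsf X$. If this polytope is nonempty, relax its inequalities by the usual lexicographic perturbation. This gives a simple polytope with at most $n$ facets, whose vertices map onto the original vertices when the perturbation is removed. By (5) and (6) it has at most $2\varphi^n$ vertices, and these can be listed in polynomial time per vertex [2].

For hardness, let $p$ be large, choose $j$ maximising $\binom{p-j}j$, and put $d=2j$. Then $2\le d<p$. By (5) and (6), there is a simple rational polytope of dimension $d$ with $p$ facets and $V\ge\varphi^{p-1}/p$ vertices. We fix $p$ so large that $V^{1/p}\ge\alpha$.

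As the polytope is bounded, the slacks of its facet inequalities can be scaled so that they sum to one. Using them as coordinates, we write it as $\{\mathbf u\in\Delta_p:\mathsf A\mathbf u=\mathbf 0\}$, where $\mathsf A$ is an integer matrix with $p-d-1$ independent rows. As the polytope is simple, each of its points has at least $p-d$ nonzero entries, with equality exactly at the vertices.

Let $\mathsf Z=\mathsf A^\mathsf T\mathsf A$. Choose a nonnegative integer vector $\mathbf g$ taking distinct integer values at the vertices, and let $\mathcal D$ be the set of these values. Form the matrices $\mathsf Y_\tau$ as in the proof of Theorem 4.3. By (2), the form of $\mathsf Y_\tau$ is the sum of the squares of $r(p-d)+1$ linear forms, namely $\ell_0,\dots,\ell_r$ and the entries of the vectors $\mathsf A\mathbf x^j$.

We claim that these linear forms are independent. Consider a linear combination of them which vanishes identically.

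- At a vector of the form (3), without the condition $R(\mathbf z)=\tau$, the form $\ell_0$ has value $R(\mathbf z)-\tau$ and all the other forms vanish. As $R$ is strictly decreasing in $z_1$, this value is not always zero. So $\ell_0$ has coefficient zero.
- Suppose that some $\ell_j$ has a nonzero coefficient, and choose such a $j$ of largest colour. Evaluate the combination at a vector whose $j$th block is a vertex $\mathbf u$ and whose other entries are zero. The result is a nonzero multiple of $\lambda_j+\mathbf g^\mathsf T\mathbf u>0$, a contradiction.
- The remaining coefficients vanish because the rows of $\mathsf A$ are independent.

Therefore $\mathsf Y_\tau$ is positive semidefinite of rank $r(p-d)+1$. By Lemma 4.1, each of its zeros has $1+\sum_j|\operatorname{supp}(\mathbf u^j)|$ nonzero entries. It is thus degenerate if and only if every $\mathbf u^j$ is a vertex.

Hence $\mathsf Y_\tau$ has a degenerate zero if and only if $R(\mathbf z)=\tau$ for some $\mathbf z\in\mathcal D^r$. Lemma 3.1 and Theorem 3.2 now show that the property is $V^{1/p}$-hard, and so $\alpha$-hard. $\square$

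### 6.3 Karush–Kuhn–Tucker points

For a square matrix $\mathsf M$ and a vector $\mathbf q$, consider the complementarity system
$$\mathbf x\ge\mathbf 0,\qquad\mathbf w=\mathsf M\mathbf x+\mathbf q\ge\mathbf 0,\qquad\mathbf x^\mathsf T\mathbf w=0.\tag{7}$$
For symmetric $\mathsf M$, its solutions are the KKT points of $\frac12\mathbf x^\mathsf T\mathsf M\mathbf x+\mathbf q^\mathsf T\mathbf x$ on $\mathbb R^n_+$.

**Theorem 6.3.** *For a symmetric integer matrix $\mathsf M$ and an integer vector $\mathbf q$, solvability of (7) can be decided in time $2^n(n+\log H)^{O(1)}$. The property of having no solution is $2$-hard.*

*Proof.* For the upper bound we solve one linear program for each $\mathcal I\subseteq[1{:}n]$, imposing $\mathbf x,\mathbf w\ge\mathbf 0$ and
$$w_i=0\quad(i\in\mathcal I),\qquad x_i=0\quad(i\notin\mathcal I).\tag{8}$$

For hardness, apply Lemma 3.1 and Theorem 3.2 with $\mathcal D=\{0,1\}$, and consider $\tau\in\mathcal T$. It suffices to construct, in polynomial time, a symmetric instance of order $n=r+2$ and height $r^{O(1)}$ which is solvable if and only if $\tau\in R(\mathcal D^r)$.

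We begin with a nonsymmetric instance. Define affine functions of $\mathbf x\in\mathbb R^n$ by
$$s_j=\frac{x_j+1+\sum_{i\to j}s_i}{\lambda_j+1},\qquad w_j=Q(s_j-x_j)\qquad(j\in[1{:}r]),$$
$$w_{r+1}=1+2\Big(Q\sum_js_j-\tau\Big)-x_{r+1},\qquad w_{r+2}=1-2\Big(Q\sum_js_j-\tau\Big)-x_{r+2}.$$
Expanding $s_j$ along paths and using statement 1 of Theorem 3.2 with $\mathbf z=\mathbf 1$, we get $\mathbf w=\mathsf M\mathbf x+\mathbf q$ with integer data of height $r^{O(1)}$.

Give the last two indices the colour $c+1$. The diagonal entries of $\mathsf M$ are negative integers, and for $i\ne j$ we have $m_{ij}=0$ unless $\chi(j)<\chi(i)$. Each principal submatrix is thus its diagonal part times $\mathsf I-\mathsf L$, where $\mathsf L^{c+1}=\mathsf O$. It is therefore nonsingular, and its inverse has norm $r^{O(1)}$.

For each $\mathcal I$, the system (8) has a unique solution. We call the numbers $x_i$ for $i\in\mathcal I$ and $w_i$ for $i\notin\mathcal I$ its *basic values*. Define $\mathbf z\in\{0,1\}^r$ by $z_j=0$ if and only if $j\in\mathcal I$. Then (8) gives $s_j=t_j(\mathbf z)$.

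For $j\le r$, the basic value is $t_j(\mathbf z)$ or $Qt_j(\mathbf z)$, and so is at least $1/Q$. The last two basic values are the odd integers $1\pm2(R(\mathbf z)-\tau)$. Hence all basic values have absolute value at least $1/Q$, and they are all positive if and only if $R(\mathbf z)=\tau$.

We now symmetrise. For $\Lambda\in\mathbb N$, define $\mathsf E$ by $e_{ji}=\Lambda^{\chi(j)-\chi(i)}m_{ij}$ whenever $\chi(j)<\chi(i)$, with all other entries zero. Then $\|\mathsf E\|\le r^{O(1)}/\Lambda$.

Take $\Lambda=r^{C_3}$ for a sufficiently large constant $C_3\in\mathbb N$. By the bound on the inverses, all principal submatrices of $\mathsf M+\mathsf E$ are nonsingular, and replacing $\mathsf M$ by $\mathsf M+\mathsf E$ changes every basic value by less than $1/Q$. No basic value changes sign. Every solution of (7) satisfies (8) for some $\mathcal I$, so the instance $(\mathsf M+\mathsf E,\mathbf q)$ is solvable if and only if $\tau\in R(\mathcal D^r)$.

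Finally, multiply row $i$ of $\mathsf M+\mathsf E$ and of $\mathbf q$ by $\Lambda^{c+1-\chi(i)}$. This does not affect solvability. For $\chi(j)<\chi(i)$, the entries $(i,j)$ and $(j,i)$ both become $\Lambda^{c+1-\chi(i)}m_{ij}$. The new instance is therefore symmetric and integral, and it has height $r^{O(1)}$. $\square$

## 7 Conclusion

Under NSETH, no change of format can bring the base of the worst case cost of deterministically checking a certificate for copositivity below $15120^{1/24}$. Under SETH, the same holds for deciding copositivity. For three related problems, the same encoding determines the optimal base exactly.

For copositivity itself we have not closed the gap between $1.4933$ and $2$. Theorem 4.3 links this gap to a question about zeros. Any integer copositive matrix of order $p$ with a finite number $V>15120^{p/24}$ of normalised zeros would raise the lower bound. Conversely, under NSETH, a $\beta$-certificate would imply that every integer copositive matrix of order $p$ with finitely many normalised zeros has at most $\beta^p$ of them.

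## A Proof for Section 3

*Proof of Lemma 3.1.* The sparsification lemma [15] gives a constant $c_0$, depending only on $k$ and $\varepsilon$, with the following property. In time $2^{\varepsilon N/2}N^{O(1)}$, the formula $F$ can be written as a disjunction of at most $2^{\varepsilon N/2}$ $k$-CNF formulas in the same variables, each with at most $c_0N$ clauses.

In each of these formulas, at most $\varepsilon N/2$ variables occur in more than $K_0=\lceil2kc_0/\varepsilon\rceil$ clauses. Substitute all possible values for these variables, simplify, and discard any formula containing an empty clause. We obtain at most $2^{\varepsilon N}$ formulas in which every variable occurs in at most $K_0$ clauses. One of them is satisfiable if and only if $F$ is.

Choose $a\ge2$ so large that $b=\lfloor a\log_2V\rfloor$ satisfies $a/b\le(1+\varepsilon)/\log_2V$. Split the $N$ Boolean variables into $\lceil N/b\rceil$ groups of size at most $b$. Since $V^a\ge2^b$, each group can be represented by $a$ variables over $\mathcal D$, through a fixed surjection from $\mathcal D^a$ onto its truth assignments.

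A clause meets at most $k$ groups, which are represented by at most $ka$ new variables. For each assignment of these variables which falsifies the clause, we add the corresponding conflict. The resulting system has a solution if and only if the formula is satisfiable.

Each new variable has at most $K=abkK_0$ neighbours, and the number of new variables is
$$r=a\lceil N/b\rceil\le(1+\varepsilon)N/\log_2V+a .$$
Since $2\le a\le K$, this completes the proof. $\square$
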